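# STOCHASTIC SEARCHING FOR A STEP SIZE: A FAULTY ORACLE CAN ACCELERATE GRADIENT DESCENT ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oommen's solution to the stochastic point location problem is a random walk that follows left/right advice which is correct with probability $p>1/2$. He proposed letting this walk tune the step size of an optimizer. We ask what errors in the advice do to the optimizer. We study gradient descent on positive definite quadratics, with independent errors and a step size that is multiplied or divided by $b>1$ at each iteration. An explicit series defines a stability index $\Lambda$. If $\Lambda>0$, the scheme diverges on some one-dimensional quadratics. If $\Lambda<0$, it converges with probability 1 in every dimension, and the worst-case number of iterations per digit is of order $\kappa^{\min(a,1)}$, up to a logarithm when $a=1$. Here $\kappa$ is the condition number and $a=\log_b(p/(1-p))$. With a truthful oracle the scheme never improves on the worst-case order $\kappa$ of the best constant step, but with a suitably faulty one it does. For suitable $b$ and $p$, the sign-change test gives the order $\kappa^{2/3}$, and a more cautious one-bit test gives any exponent in $(1/2,1)$. No information about the spectrum is needed. The upper bound also holds, with high probability, near a nondegenerate minimum of a smooth function.

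## I. INTRODUCTION

Suppose that a learning mechanism moves along a grid and is told at each step on which side of it a target lies. The advice is wrong with probability $q=1-p<1/2$. Oommen [9] showed that a mechanism which simply obeys has a stationary law that decays geometrically, with ratio $q/p$, on both sides of the target. Later work has made the search faster [16] and has allowed deceptive environments [3].

The application proposed in [9] is to learn the step size of an optimization algorithm. The grid can be taken on a logarithmic scale. The advice, modelled on RPROP [13], is "decrease" when the derivative has changed sign and "increase" otherwise. The hope is that the walk will settle near the best constant step despite the errors.

In this application, however, the target is not fixed. The steps change the gradient, and the gradient determines the next advice. In this paper we analyze this closed loop and ask how the speed of the *optimizer* depends on the reliability of the *oracle*.

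The answer is that errors can help. For a fixed target, the walk lies $j$ levels too high for a fraction of the time proportional to $(q/p)^j$. On a grid of ratio $b$, the step is therefore $s$ times too long with frequency about $s^{-a}$, where $a=\log_b(p/q)$. The slowest component of a problem with condition number $\kappa$ needs steps that are about $\kappa$ times too long for the fastest one. This suggests $\kappa^a$ iterations per digit when $a<1$, provided that the feedback repairs the damage done by the long steps.

For quadratics we prove that the repair succeeds in every dimension whenever the scheme contracts, uniformly in the curvature, in dimension one (Theorems I and II). We also show that the exponent is exact (Theorem III). The upper bound extends locally to non-linear problems (Theorem IV). Finally, the exponents of the schemes with $\Lambda<0$ fill exactly the interval $(1/2,1]$ (Theorem V).

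The closest earlier work is of three kinds. First, adaptation by sign changes goes back to Kesten [7]. Plakhov and Cruz [10] gave convergence and divergence conditions for a multiplicative version in scalar stochastic approximation, where conditioning plays no role.

Second, several adaptive rules are now well understood on quadratics. The rule of Wang et al. [14] converges to the best constant step, whose contraction factor is $(\kappa-1)/(\kappa+1)$. Yang and Yuan [15] proved that the Barzilai–Borwein method has this same factor in the worst case. Both results correspond to order $\kappa$ iterations per digit.

Third, long steps are known to accelerate gradient descent. Chebyshev steps [17] and random steps whose reciprocals follow the arcsine law [1,6,11] attain the order $\kappa^{1/2}$, which is the best dimension-free order for first-order methods [8]. These steps are computed from the ends of the spectrum, which are either given or estimated numerically during the run [18]. Step-size acceleration is also being studied for general convex functions (see, for example, [19]), a class that our global results do not cover.

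To our knowledge, no rule that merely raises or lowers its step by a fixed factor, on one bit of feedback, was known to beat the order $\kappa$. We show that Oommen's rule comes arbitrarily close to the optimal exponent, with a finite-time, dimension-free guarantee and a single integer as the tuner's memory.

Three ideas in the proofs are borrowed. Induction upward through the spectrum comes from the analysis of the Barzilai–Borwein method [2,12]. Comparing the occupation of neighbouring states through a likelihood ratio is in the spirit of Hellman and Cover [5]. The lower bound uses an exponential drift argument of the kind found in [4].

## II. THE STEP SIZE LOCATION PROBLEM

Fix $b>1$, $p\in(1/2,1]$ and $\theta\in(0,1]$, and put
$$q=1-p,\qquad \rho=q/p,\qquad a=\log_b(1/\rho)\in(0,\infty],\qquad \bar a=\min(a,1).$$
The letters $c,C$ denote positive constants that depend only on $(b,p,\theta)$ and may change from line to line.

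Let $f:\mathbb R^d\to\mathbb R$ be the criterion and let $g_n=\nabla f(x_n)$. The mechanism stores a *level* $k_n\in\mathbb Z$ and uses the step $\alpha_n=b^{k_n}$. The scheme is
$$x_{n+1}=x_n-\alpha_ng_n,\tag{1}$$
$$\sigma_n=+1\ \text{ if }\ \langle g_{n+1},g_n\rangle>(1-\theta)\|g_n\|^2,\qquad \sigma_n=-1\ \text{ otherwise},\tag{2}$$
$$k_{n+1}=k_n+\sigma_n\xi_n.\tag{3}$$
Here the $\xi_n$ are independent, and equal $+1$ with probability $p$ and $-1$ with probability $q$. Thus $\sigma_n$ is the correct advice and $\sigma_n\xi_n$ is the advice received. The errors may be injected deliberately.

For $\theta=1$, (2) is the sign-change test of [9], applied to the derivative along the step. A smaller $\theta$ gives a more cautious test. We have removed the end states of the walk, so that no range for the step need be known.

In this section $f$ is quadratic. Its Hessian $H$ has spectrum in $[\mu,L]$, where $\mu>0$, and $\kappa=L/\mu$. Write $R(v)=\langle v,Hv\rangle/\|v\|^2$. Then, as long as $g_n\ne0$,
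$$g_{n+1}=(I-\alpha_nH)g_n,\qquad \sigma_n=+1\iff\alpha_nR(g_n)<\theta.\tag{4}$$

Let $\phi(t)=\log|1-t|$, and define the *stability index* $\Lambda$ by
$$\Psi(t)=\sum_{j\ge0}\rho^j\left[\phi(tb^{-j})+\phi(tb^{j+1})\right],\qquad \Lambda=\max_{\theta/b\le t\le\theta}\Psi(t).\tag{5}$$
When $\rho=0$, only the term $j=0$ is kept. The function $\Psi$ is continuous with values in $[-\infty,\infty)$, and it is finite off the integer powers of $b$. Our first result explains its meaning.

**Theorem I**

Let $f(x)=hx^2/2$, where $h>0$ is not an integer power of $b$, and let $x_0\neq0$. Choose the integer $K$ so that $t=b^Kh\in[\theta/b,\theta)$. Then, with probability 1,
$$n^{-1}\log|x_n|\to(1-\rho)\Psi(t)/2.$$
In particular, if $\Lambda>0$, the scheme diverges exponentially for a nonempty open set of values of $h$.

**Proof:**

By (4), $\sigma_n=+1$ exactly when $k_n\le K$. The levels therefore form the chain of [9], taken on $\mathbb Z$. Detailed balance gives the stationary law
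$$\pi_{K-j}=\pi_{K+1+j}=(1-\rho)\rho^j/2\qquad(j\ge0).$$
Since $\log|x_n/x_0|=\sum_{i<n}\phi(b^{k_i}h)$, the ergodic theorem gives the limit. The last assertion follows from the continuity of $\Psi$. ∎

We now come to the main result. For $\delta\in(0,1)$, put
$$\ell_n=\log\big(\kappa(n+3)/\delta\big)+|\log(\alpha_0L)|.$$

**Theorem II**

Suppose that $\Lambda<0$. For every dimension, every quadratic as above and every start $(x_0,k_0)$, with probability at least $1-\delta$,
$$\|g_n\|\le\|g_0\|\exp\left(-cn\kappa^{-\bar a}+C\ell_n^4\right)\qquad\text{for all }n.\tag{6}$$
On this event, for every $\varepsilon\in(0,1)$, we have $\|g_n\|\le\varepsilon\|g_0\|$ whenever
$$n\ge C\kappa^{\bar a}\left(\log(1/\varepsilon)+\ell_0^4\right).$$
In particular, the scheme converges with probability 1.

**Proof:**

The levels no longer form a Markov chain, so we work with crossing counts instead of a stationary law. We first control the counts, then a single eigenvalue, and then the whole spectrum.

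For an interval $T$ of times and a level $k$, let $N_k$ be the number of $i\in T$ with $k_i=k$. Of these visits, let $U_k$ be followed by a move up, let $D_k$ be followed by a move down, and let $N_k^\pm$ have $\sigma_i=\pm1$. Put $X_i=\sigma_i(\xi_i-p+q)$, and let $M_k$ be the sum of $X_i$ over these visits. Crossings of an edge alternate in direction, so
$$|U_k-D_{k+1}|\le1.\tag{7}$$
Checking the four values of $(\sigma_i,\xi_i)$ gives
$$pU_k-qD_k=(p-q)N_k^++\tfrac12M_k,\qquad pD_k-qU_k=(p-q)N_k^--\tfrac12M_k.\tag{8}$$

**Lemma I.** *For any differentiable $f$ there is an event $\mathcal G$, of probability at least $1-\delta$, on which the following hold for all $n$, all intervals $T\subset[0,n)$, all $k$ and all $\zeta\in(0,1]$, with $\ell=\ell_n$:*
$$\Big|\sum_{i\in T}X_i\Big|\le4\sqrt{\ell|T|},\tag{9}$$
$$U_k\ge(1-\zeta)\rho D_k-C\ell/\zeta,\qquad D_k\ge(1-\zeta)\rho U_k-C\ell/\zeta,\tag{10}$$
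$$\begin{aligned}U_k&\le(1+\zeta)\rho D_k+C\ell/\zeta&&\text{if }N_k^+=0,\\ D_k&\le(1+\zeta)\rho U_k+C\ell/\zeta&&\text{if }N_k^-=0.\end{aligned}\tag{11}$$

*Proof.* Both $k_i$ and $\sigma_i$ are determined by $\xi_0,\dots,\xi_{i-1}$. Given the past, $X_i$ therefore has mean zero and lies in an interval of length 2.

Fix $n$, a starting time $m<n$, a level $k$ with $|k-k_0|\le n$, and $1\le N\le n$. Sum $X_i$ over the first $N$ visits to $k$ from time $m$ onward, counting missing visits as zero. By the Azuma–Hoeffding inequality, this sum exceeds $4\sqrt{\ell_nN}$ in absolute value with probability at most $2e^{-8\ell_n}$. The same holds for the sum over $N$ consecutive times. Since
$$\sum_{n\ge1}2n^2(2n+2)e^{-8\ell_n}<\delta,$$
there is an event $\mathcal G$ of the required probability on which (9) and $|M_k|\le4\sqrt{\ell N_k}$ always hold.

If $q>0$, then on this event
$$\tfrac12|M_k|\le\frac{\zeta q}{4}(U_k+D_k)+\frac{4\ell}{\zeta q}.$$
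Substituting in (8) gives (10) and (11). If $q=0$, then $M_k=0$, and they follow from (8) directly. ∎

**Lemma II.** *Suppose that $\Lambda<0$. There are constants $\eta\in(0,1/10]$ and $c\in(0,1]$, depending only on $(b,p,\theta)$, for which the following holds on $\mathcal G$, with $\gamma=c\kappa^{-\bar a}$ and $\ell=\ell_n$. Assume that for all $i<n$,*
$$\sigma_i=+1\ \text{ if }\alpha_iL<\theta/2,\qquad \sigma_i=-1\ \text{ if }\alpha_i\mu\ge2.\tag{12}$$

*(i) We have $|\log(\alpha_iL)|\le C\ell$ for all $i\le n$.*

*(ii) Let $h\in[\mu,L]$. Let $T\subset[0,n)$ be an interval on which $\sigma_i=-1$ whenever $\alpha_ih\ge\theta(1+\eta)^3$. Then*
$$\sum_{i\in T}\phi(\alpha_ih)\le-\gamma|T|+C\ell^3.$$

*Proof.* Let $K_-$ be the largest level with $b^{K_-}L<\theta/2$, and let $K_+$ be the smallest with $b^{K_+}\mu\ge2$. By (9) and (12), the net rise during an interval $T$ spent at levels at least $K_+$ is at most
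$$-(p-q)|T|+4\sqrt{\ell|T|}\le4\ell/(p-q).$$
Hence $k_i\le\max(k_0,K_+)+C\ell$ for $i\le n$. In the same way, $k_i\ge\min(k_0,K_-)-C\ell$. This proves (i), and shows that every visited level is within $C\ell$ of $K_-$.

*Choice of $\eta$.* For $\eta\le1/10$ with $(1+\eta)\rho<1$, put
$$\phi_\eta=\max(\phi,-1/\eta),\qquad \rho_\pm=(1\pm\eta)\rho,\qquad w_j^\pm=(1+\rho_\pm)\rho_\pm^j,$$
with $0^0=1$, and define
$$\Psi_\eta(t)=\sum_{j\ge0}\Big[(1-\eta)w_j^-\phi_\eta(tb^{-j})+\max_\pm\, w_j^\pm\phi_\eta(tb^{j+1})\Big].$$
On $(0,3/2]$ we have $\phi_\eta(t)\le-t/3$. On this interval $\Psi_\eta$ is continuous, and it decreases termwise to $(1+\rho)\Psi$ as $\eta\downarrow0$. The compact sets
$$\{t\in[\theta/b,\ \theta(1+\eta)^3]:\ \Psi_\eta(t)\ge0\}$$
are therefore nested. Their intersection is empty because $\Lambda<0$. We fix an $\eta$ for which the set is empty.

*Comparison with the one-dimensional law.* Let $K$ be the largest level with $t:=b^Kh<\theta(1+\eta)^3$. Then
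$$\theta/b\le t\le 3/2,\qquad \Psi_\eta(t)<0,\qquad K\ge K_-,\qquad b^{K-K_-}\le C\kappa.$$
Also $N_k^+=0$ for $k>K$. Starting from the edge $(K,K+1)$, we iterate (7), (10) and (11) with $\zeta=\eta$. The errors add up geometrically because $\rho_\pm<1$. For every $j\ge0$ this gives
$$N_{K-j}\ge w_j^-U_K-C\ell,\qquad w_j^-U_K-C\ell\le N_{K+1+j}\le w_j^+U_K+C\ell.\tag{13}$$

The sum in (ii) is at most $\sum_kN_k\phi_\eta(b^kh)$. The terms with $k\le K$ are nonpositive. We set aside the fraction $\eta$ of each of them, and these parts total at most $-cW$, where
$$W=\sum_{j\ge0}b^{-j}N_{K-j}.$$

We bound everything else by (13). The negative values of $\phi_\eta(b^kh)$ have absolute sum at most $C$, so they produce an error of at most $C\ell$. A positive value produces an error only if its level is visited. There are at most $C\ell$ such levels, and the value at each is at most $C\ell$. Consequently
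$$\sum_{i\in T}\phi(\alpha_ih)\le U_K\Psi_\eta(t)-cW+C\ell^3\le-cW+C\ell^3.\tag{14}$$

*Long steps are frequent enough.* By (7), (11) and (12),
$$U_k\le\rho_+^{k-K}U_K+C\ell\quad(k>K),\qquad U_k\le\rho_+^{K_--k}U_{K_-}+C\ell\quad(k<K_-).$$
The net displacement during $T$ is at most $C\ell$ in absolute value, so $|T|\le2\sum_kU_k+C\ell$. Summing over the visited levels gives
$$|T|\le C\sum_{k=K_-}^KU_k+C\ell^2.\tag{15}$$
Since $U_k\le b^{K-k}W$ for $k\le K$, the sum in (15) is at most $C\kappa W$.

When $a<1$, the oracle's errors give a better bound. Apply (7) and (10) with $\zeta=1/(2+K-K_-)$. Then $1/\zeta\le C\ell$ and $(1-\zeta)^{K-K_-}\ge1/e$, so
$$W\ge U_K\ge e^{-1}\rho^{K-k}U_k-C\ell^2\qquad(K_-\le k\le K).$$
As $\rho^{-(K-K_-)}\le C\kappa^a$, the sum in (15) is at most $C\kappa^a(W+\ell^2)$.

In both cases $|T|\le C\kappa^{\bar a}(W+\ell^2)$. Together with (14), this proves (ii). ∎

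The last lemma allows perturbations $z_i$, which will be needed in Section III.

**Lemma III.** *Suppose that $\Lambda<0$ and that $\mathcal G$ occurs. Let $v_{i+1}=(I-\alpha_iH)v_i+z_i$. Assume that for all $i<n$ we have $v_i\ne0$ and*
$$\sigma_i=+1\ \text{ if }\alpha_iR(v_i)<\frac{\theta}{1+\eta},\qquad \sigma_i=-1\ \text{ if }\alpha_iR(v_i)\ge\theta(1+\eta).\tag{16}$$
*Then*
$$e^{\gamma n}\|v_n\|\le e^{C\ell_n^4}\,\Gamma,\qquad\text{where }\ \Gamma=\|v_0\|+\sum_{i<n}e^{\gamma(i+1)}\|z_i\|.$$

*Proof.* Condition (16) implies (12). Write $\ell=\ell_n$. Cover $[\mu,L]$ by the bands
$$B_s=[\mu(1+\eta)^s,\ \mu(1+\eta)^{s+1}),\qquad 0\le s<S,$$
where $S\le C\ell$. Let $P_s$ be the spectral projection of $H$ for $B_s$, and put
$$Q_s=P_0+\dots+P_{s-1},\qquad y_s=\max_{i\le n}e^{\gamma i}\|Q_sv_i\|.$$
Thus $y_0=0$ and $Q_S=I$.

Fix $s$, and call a time $i<n$ *dominant* if $\eta\|P_sv_i\|^2>\|Q_sv_i\|^2$. At such a time $\|Q_sv_i\|^2\le\eta\|v_i\|^2/(1+\eta)$. Therefore
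$$R(v_i)\ge\mu(1+\eta)^{s-1}>h(1+\eta)^{-2}\qquad\text{for all }h\in B_s.$$
By (16), Lemma II(ii) applies to every eigenvalue in $B_s$ on every interval $T$ of dominant times. It gives
$$\Big\|P_s\prod_{i\in T}(I-\alpha_iH)\Big\|\le e^{-\gamma|T|+C\ell^3}.\tag{17}$$

Given $m'\le n$, let $[m,m')$ be the longest interval of dominant times with right end $m'$. It may be empty. Expanding the recursion and applying (17) to this interval and its subintervals, we get
$$e^{\gamma m'}\|P_sv_{m'}\|\le e^{C\ell^3}\left(e^{\gamma m}\|P_sv_m\|+\Gamma\right).$$

If $m=0$, the first term in parentheses is at most $\Gamma$. Otherwise $m-1$ is not dominant, so $\|P_sv_{m-1}\|\le\eta^{-1/2}\|Q_sv_{m-1}\|$. By Lemma II(i), $\|I-\alpha_{m-1}H\|\le e^{C\ell}$, and the first term is then at most $e^{C\ell}y_s+\Gamma$.

It follows that $y_{s+1}+\Gamma\le e^{C\ell^3}(y_s+\Gamma)$. Iterating over the $S$ bands proves the lemma. ∎

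We can now finish the proof of Theorem II. If $g_i=0$ for some $i<n$, then $g_n=0$. Otherwise (4) implies (16) for $v_i=g_i$ and $z_i=0$, and Lemma III gives (6).

For the iteration count, write $n=s\kappa^{\bar a}$ and use $\ell_n\le2\ell_0+\log(1+s)$. Convergence with probability 1 follows because $\delta$ is arbitrary. ∎

One might suspect that the feedback produces enough long steps even without errors. The next result rules this out. Put $\omega(\kappa)=\kappa^{-\bar a}$ if $a\ne1$, and $\omega(\kappa)=\kappa^{-1}\log\kappa$ if $a=1$.

**Theorem III**

Fix any $(b,p,\theta)$. Let $\kappa=b^m$, with $m$ a sufficiently large integer, and take
$$L=b^{-1/2},\qquad \mu=L/\kappa,\qquad H=\operatorname{diag}(\mu,L),\qquad g_0=(1,1),\qquad k_0=0.$$
For each $n$, with probability at least $1/2$,
$$\min_{i\le n}\|g_i\|\ge\exp(-Cn\,\omega(\kappa)).$$
Thus the exponent $\bar a$ in Theorem II cannot be lowered. In particular, with a truthful oracle the scheme needs at least $c\kappa\log(1/\varepsilon)$ iterations to reach $\|g_n\|\le\varepsilon$ on this problem.

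**Proof:**

We shall show that correct advice almost never recommends an increase at a high level.

Put $t_k=b^kL=b^{k-1/2}$. The numbers $t_k$ and $t_k/\kappa$ are at distance at least $1-b^{-1/2}$ from 1, so neither coordinate of $g_n$ ever vanishes. Let $Y_n=\log(g_{n,1}^2/g_{n,2}^2)$. When $k_n=k$,
$$\frac{t_k}{1+e^{Y_n}}\le\alpha_nR(g_n)\le t_k\left(\kappa^{-1}+e^{-Y_n}\right),\tag{18}$$
$$Y_{n+1}-Y_n=2\log\frac{|1-t_k/\kappa|}{|1-t_k|}\le-2\log\min(|1-t_k|,\kappa)\le C_0,\tag{19}$$
where $C_0=-2\log(1-b^{-1/2})$. The first inequality in (19) follows by treating $t_k\le2\kappa$ and $t_k>2\kappa$ separately.

Let $A=(C_0+1)/(p-q)$. Choose a level $k^*\ge1$ with $t_{k^*}\ge3$ and $2\log(t_{k^*}-1)\ge A+1$. Take $m$ so large that $2\log\kappa\ge A+1$ and $t_{k^*}/\kappa<\theta/2$. Define
$$V_n=Y_n+A\max(k^*-k_n,0).$$
There are three cases.

1. If $k_n\ge k^*$, then (19) gives $V_{n+1}-V_n\le-1$.
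2. If $k_n<k^*$ and $\sigma_n=+1$, then $V_{n+1}-V_n\le C_0-A\xi_n$. This bound has mean $-1$.
3. If $k_n<k^*$ and $\sigma_n=-1$, then $t_{k_n}\ge\alpha_nR(g_n)\ge\theta$, and (18) gives $e^{Y_n}\le2t_{k^*}/\theta$. Hence $V_{n+1}\le C$.

For a sufficiently small constant $\tau>0$, it follows that
$$E\,e^{\tau V_{n+1}}\le e^{-\tau/2}E\,e^{\tau V_n}+C.$$
Since $V_0=Ak^*$ and $Y_n\le V_n$, we obtain, uniformly in $\kappa$,
$$\sup_nE\,e^{\tau Y_n}\le C.\tag{20}$$

Now suppose that $k_n=j>k^*$ and $\sigma_n=+1$. Then $j\le m$, since otherwise $\alpha_n\mu>1$. Also $Y_n>0$ by (18). Let $n-l$ be the time of the last visit to $k^*$ before $n$.

By (19), each of the $l$ steps from that time lowers $Y$ by at least 1. These steps include one from each level $k\in[k^*,j-1]$. Such a step lowers $Y$ by at least $1+2(k-k^*)\log b$, because
$$\kappa>t_k-1\ge b^{k-k^*}(t_{k^*}-1).$$
Therefore
$$Y_{n-l}\ge l+(j-k^*)(j-k^*-1)\log b.$$
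Applying Markov's inequality to (20) and summing over $l$ gives
$$P(k_n=j,\ \sigma_n=+1)\le Cb^{-\tau(j-k^*)(j-k^*-1)}\qquad(j>k^*).\tag{21}$$

Take the crossing counts on $T=[0,n)$. We have $EM_j=0$. Since the walk starts at level 0, we also have $D_j\le U_{j-1}$ for $j\ge1$. So (8) yields
$$EU_j\le\rho\,EU_{j-1}+EN_j^+.$$
Put $\bar\rho=\max(\rho,b^{-2})$. By (21), $\sum_{j\ge1}\bar\rho^{-j}EN_j^+\le Cn$. Hence $EU_j\le Cn\bar\rho^j$ for $j\ge0$, and $EN_j\le Cn\bar\rho^j$ for $j\ge1$.

The quantity $Z=\sum_{i<n}\min(1,\alpha_i\mu)$ therefore satisfies
$$EZ\le\frac n\kappa+Cn\sum_{j\ge1}\bar\rho^j\min(1,b^j/\kappa)\le Cn\,\omega(\kappa).$$
Finally, $\alpha_i\mu$ stays away from 1, so $\phi(\alpha_i\mu)\ge-C\min(1,\alpha_i\mu)$. Thus $|g_{i,1}|\ge e^{-CZ}$ for all $i\le n$, and Markov's inequality completes the proof. When $p=1$ the process is deterministic, so the bound holds surely. ∎

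### II.1 Example

Take $b=2$ and $\theta=1$. The step is doubled when consecutive gradients form an acute angle and is halved otherwise, except that the decision is reversed with probability $q$.

For $t\in[1/2,1]$, the $j$th bracket in (5) is the logarithm of $(1-t2^{-j})(t2^{j+1}-1)$. For $j=0$ this product is at most $1/8$. For $j\ge1$ it is largest at $t=1$, where it is less than $2^{j+1}$. Hence
$$\Lambda\le-\log8+\rho\log\tfrac32+\rho^2\log\tfrac{21}4+\rho^3\log\tfrac{105}8+\frac{\rho^4(5-4\rho)}{(1-\rho)^2}\log2.$$
The right side increases with $\rho$, and it is below $-0.19$ at $\rho=7/13$. So $\Lambda<0$ for every $p\ge0.65$.

For every $p>2/3$, including $p=1$, the worst-case cost per digit is of order $\kappa$. For $p=0.65$ it is of order $\kappa^{\log_2(13/7)}=\kappa^{0.893\ldots}$. Disobeying the test 35 percent of the time thus gains a factor that grows without bound with $\kappa$.

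## III. STEP SIZE LOCATION AND NON-LINEAR OPTIMIZATION

For a general criterion, a long step could leave the region in which the quadratic model is accurate. The finite-time form of Lemma III lets us control this near a minimum.

**Theorem IV**

Suppose that $\Lambda<0$. Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with
$$\nabla f(x)=H(x-x^*)+O(\|x-x^*\|^2)\qquad\text{as }x\to x^*,$$
where $H$ is symmetric with spectrum in $[\mu,L]$ and $\mu>0$. For every $k_0$ and $\delta\in(0,1)$ there is an $r>0$ with the following property. If $\|x_0-x^*\|\le r$, then with probability at least $1-\delta$,
$$\|x_n-x^*\|\le2\kappa\|x_0-x^*\|\exp\left(-cn\kappa^{-\bar a}+C\ell_n^4\right)\qquad\text{for all }n.$$

**Proof:**

We work on $\mathcal G$ and put $v_i=H(x_i-x^*)$. If some $v_i$ vanishes, the iterates stay at $x^*$, so we need only consider earlier times. Let $C_1$ be the constant of Lemma III. We prove by induction on $n$ that (16) holds for $i<n$ and that
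$$\|v_i\|\le2\|v_0\|\exp(-\gamma i+C_1\ell_i^4)\qquad(i\le n).\tag{22}$$
The case $n=0$ is clear. Below, implied constants may depend on $f$, $k_0$, $\delta$ and $(b,p,\theta)$, but not on $i$, $n$ or $x_0$.

By the induction hypothesis and Lemma II(i), $A_i:=1+\alpha_i=O(e^{C\ell_i})$ for $i\le n$. Since $\ell_i$ grows only logarithmically, (22) gives $A_i^2\|v_i\|=O(\|v_0\|)$.

For small $r$, the expansion of $\nabla f$ therefore applies at $x_i$. It also applies at $x_{i+1}$, because $\|v_{i+1}\|=O(A_i\|v_i\|)$. It yields
$$g_i=v_i+O(\|v_i\|^2),\qquad z_i:=v_{i+1}-(I-\alpha_iH)v_i=O(A_i\|v_i\|^2),$$
$$g_{i+1}=(I-\alpha_iH)v_i+O(A_i^2\|v_i\|^2).$$
Consequently
$$\frac{\langle g_{i+1},g_i\rangle}{\|g_i\|^2}=1-\alpha_iR(v_i)+O(\|v_0\|).$$
For small $r$ the error is less than $\theta\eta/(1+\eta)$, so (16) also holds at $i=n$. Moreover,
$$\sum_{i\le n}e^{\gamma(i+1)}\|z_i\|\le O(\|v_0\|^2)\sum_{i\ge0}\exp\left(-\gamma i+2C_1\ell_i^4+C\ell_i\right).$$
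The series converges, so for small $r$ the left side is at most $\|v_0\|$. Lemma III now gives (22) at time $n+1$.

The theorem follows from $\mu\|x_i-x^*\|\le\|v_i\|\le L\|x_i-x^*\|$. ∎

## IV. THE ATTAINABLE EXPONENTS

More errors lower the exponent $a$, but too many make the scheme unstable. We now determine how far the exponent can be lowered. Let $a_0$ be the positive root of
$$F(a):=2a^2\sum_{j\ge1}\frac1{j(j+a)}=1.$$
The function $F$ is increasing, and
$$F(1/2)=2-2\log2<1,\qquad F(2/3)=2+\frac{2\pi}{3\sqrt3}-2\log3=1.011\ldots$$
Hence $1/2<a_0<2/3$. Numerically, $a_0\approx0.662$.

**Theorem V**

(i) If $a\le1/2$, then $\Lambda>0$, whatever $b$ and $\theta$ may be.

In (ii) and (iii), fix a finite $a>0$ and put $p=b^a/(1+b^a)$.

(ii) Let $\theta=1$. For all $b$ sufficiently close to 1, we have $\Lambda<0$ if $a>a_0$, and $\Lambda>0$ if $a<a_0$.

(iii) If $1/2<a<1$, there is a $\theta\in(0,1]$ such that $\Lambda<0$ for all $b$ sufficiently close to 1.

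Thus the exponents $\bar a$ of the schemes with $\Lambda<0$ form exactly the interval $(1/2,1]$, and the exponent $2/3$ is attained with the sign-change test.

**Proof:**

Expanding the logarithm in a power series gives
$$\int_1^\infty\phi(v)v^{-a-1}dv=\frac1{a^2}-\sum_{j\ge1}\frac1{j(j+a)}.\tag{23}$$
For $0<a<1$, the corresponding integral over $(0,1)$ equals $-\sum_j1/(j(j-a))$. Adding the two and using the partial fraction expansion of the cotangent gives the classical formula
$$\int_0^\infty\phi(v)v^{-a-1}dv=\frac\pi a\cot\pi a\qquad(0<a<1).\tag{24}$$

For (i), let $t<1$. Then $\phi(tb^{-j})<0$ and $\rho^j<\rho^{-j-1}$ for $j\ge0$, so
$$\Psi(t)>\rho^{-1}\sum_{i\in\mathbb Z}b^{-ai}\phi(tb^i).$$
Multiply by $t^{-a-1}$ and integrate over $(\theta/b,\theta)$. By (24), the right side becomes $\rho^{-1}(\pi/a)\cot\pi a$, which is nonnegative. So $\Psi$ is positive somewhere in this interval.

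For (ii) and (iii), put $w(u)=\min(u,1/u)^a$. We claim that, as $b\downarrow1$,
$$\Lambda\log b\ \to\ J(a,\theta):=\int_0^\infty\phi(\theta u)\,w(u)\,\frac{du}u.\tag{25}$$

Let $w_b(u)=\rho^j$ on $(b^{-j-1},b^{-j}]$ and on $(b^j,b^{j+1}]$, for $j\ge0$. Then $w\le w_b\le b^aw$. By dominated convergence,
$$\Lambda\log b\ge\int_{\theta/b}^\theta\Psi(t)\frac{dt}t=\int_0^\infty\phi(\theta u)\,w_b(u)\frac{du}u\to J(a,\theta).$$

For the opposite inequality, replace $\phi$ in (5) by the larger function $\max(\phi,-B)$, with $B>0$ fixed. After multiplication by $\log b$, the series becomes a Riemann sum of mesh $\log b$, in the variable $\log u$, for $\max(\phi(\theta u),-B)\,w(u)$, except that each term carries a factor in $[1,b^a]$. This integrand is continuous and is $O((1+|\log u|)w(u))$. The sums therefore converge to its integral, uniformly in $t\in[\theta/b,\theta]$. Letting $B\to\infty$ proves (25).

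For $\theta=1$, the part of $J$ over $(0,1)$ equals $-\sum_j1/(j(j+a))$. With (23), this gives
$$J(a,1)=\frac{1-F(a)}{a^2},$$
and (ii) follows.

For general $\theta$, dropping the negative part of $J$ over $(0,1)$ gives
$$J(a,\theta)\le\theta^a\int_\theta^\infty\phi(v)v^{-a-1}dv.$$
As $\theta\downarrow0$, the last integral tends to (24), which is negative for $1/2<a<1$. This proves (iii). The exponent 1 occurs in Example II.1. ∎

## V. CONCLUSIONS

We have analyzed the loop in which the random walk of [9] sets the step size of gradient descent while the descent supplies the walk's advice. On quadratics, apart from the boundary case $\Lambda=0$, a one-dimensional calculation decides whether the scheme converges on all problems in all dimensions. When $\Lambda<0$, the exponent of the condition number is $\min(1,\log_b(p/q))$. The walk can therefore outperform the best constant parameter, which it was designed to find, and the improvement in the exponent disappears when the oracle stops making mistakes.

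The results have limits. The constants depend on $(b,p,\theta)$ and have not been optimized. The iterates need not improve monotonically, and (6) permits large temporary growth. We have assumed exact arithmetic and report no simulations. Open problems include the case $\Lambda=0$, the logarithmic gap at $a=1$, the global behaviour on non-quadratic criteria, and the version in which every coordinate has its own walk.
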